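# Wasserstein testing of log-concave laws without curvature or smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax separation for testing equality of two log-concave densities in quadratic Wasserstein distance, in every fixed dimension $d$ and up to logarithmic factors. The only further assumption is an upper bound on the covariance. Against the least favourable known reference, the separation from $n$ observations is $n^{-1/2}$ for $d\le4$, $n^{-6/(d+8)}$ for $5\le d\le9$, and $n^{-5/(d+5)}$ for $d\ge10$. With two samples of size $n$ it is polynomially larger in every dimension $d\ge5$. Its exponent is then $\frac{11d+36}{2(d+4)(d+6)}$ for $5\le d\le9$ and $\frac{9d+21}{2(d^2+6d+11)}$ for $d\ge10$. We give the rate for every pair of sample sizes. The two-sample loss comes from creases of the common potential that the data cannot locate.

## 1 Introduction

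How far apart must two log-concave laws be, in Wasserstein distance, before samples reveal that they differ? Schubr [1] answered this for densities $e^{-V}$ on $\mathbb R^d$ whose Hessian $D^2V$ lies between two positive constants. Without noise or further smoothness, the separation there is $n^{-1/2}$ up to logarithms for $d\le4$, and $n^{-6/(d+8)}$ for $d>4$. It is the same for one sample and for two, and only the smaller sample size matters.

Those curvature bounds exclude uniform laws on convex bodies, exponential and Laplace laws, and all truncated laws. We remove them and determine the separation, up to logarithms, over all log-concave densities with bounded covariance. The goodness-of-fit exponent of [1] survives exactly when $d\le10$. The equivalence of the one-sample and two-sample problems survives exactly when $d\le4$.

Section 2 states the result. Sections 3–6 construct the test, Section 7 proves the lower bounds, and Section 8 adds Gaussian noise. Section 9 discusses earlier work.

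## 2 Experiment and separation

Let $\mathcal L_d$ be the set of log-concave probability densities on $\mathbb R^d$ with covariance at most $I$. We observe $n$ draws from $f\in\mathcal L_d$ and $m\ge n$ draws from $g\in\mathcal L_d$, all independent. The value $m=\infty$ means that the test is given $g$ itself. Allowing randomized tests, put

$$\mathfrak R_{n,m}(r)=\inf_\phi\Big\{\sup_{g}\mathbb E_{g,g}\,\phi+\sup_{W_2(f,g)\ge r}\mathbb E_{f,g}(1-\phi)\Big\}.$$

Define $r_{n,m}=a_n+b_{n,m}$ by the following table, with $b_{n,\infty}=0$.

| $d$ | $a_n$ | $b_{n,m}$ | $m_*$ |
|---|---|---|---|
| $d\le4$ | $n^{-1/2}$ | $0$ | $n$ |
| $5\le d\le9$ | $n^{-6/(d+8)}$ | $\big(n^{10}\,m^{(d-4)/(d+4)}\big)^{-1/(2d+12)}$ | $n^{2(d+4)/(d+8)}$ |
| $d\ge10$ | $n^{-5/(d+5)}$ | $\big(n^{8d+26}\,m^{d-5}\big)^{-1/(2d^2+12d+22)}$ | $n^{2(d+2)/(d+5)}$ |

**Theorem 2.1.** *Fix $d\ge1$ and $0<\varepsilon<1/2$. There are positive constants $C_d$, $c_{d,\varepsilon}$ and $n_0$ such that, for $n_0\le n\le m\le\infty$,*

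$$\mathfrak R_{n,m}\big(c_{d,\varepsilon}\,r_{n,m}\big)\ge1-\varepsilon,\qquad \mathfrak R_{n,m}\big((\log n)^{C_d}\,r_{n,m}\big)\le\varepsilon .$$

For $d\ge5$, the ratio $b_{n,m}/a_n$ is a negative power of $m/m_*$, and $n\ll m_*\ll n^2$. Additional reference observations therefore improve the rate until there are about $m_*$ of them. The case $m=\infty$ is a worst case over references, and for $d\ge10$ our lower bound uses a reference that depends on $n$. We do not determine the logarithmic factor, and we make no claim of computational efficiency.

**Corollary 2.2.** *Suppose that each observation carries an independent $N(0,\Sigma)$ error, with the same known $\Sigma$ in both samples and $s=\|\Sigma\|_{\rm op}\le1$. The minimax separation between the latent laws then lies between constant multiples of $r_{n,m}+\sqrt s\,(\log n)^{-3/2}$ and $(\log n)^{C_d}r_{n,m}+\sqrt s$. For finite $m$ the test does not use $\Sigma$.*

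**Conventions.** Constants $c,C$ depend only on $d$, and $n$ is large. Put $L=\log n$. We write $x\lesssim y$ for $x\le CL^Cy$, and $x\asymp y$ for equality up to constant factors. A dyadic number is an integer power of two, and $\gamma_t=N(0,tI)$.

In Sections 3–6 we assume $m\le n^2$. This loses nothing, because $b_{n,n^2}\le a_n$, surplus observations can be discarded, and a known reference can be simulated. Put $\rho=r_{n,m}^2$, so that $\rho\ge1/n$.

## 3 Density bounds and a transport comparison

Call a log-concave density *normalized* if its mean has norm at most $2$ and its covariance lies between $I/4$ and $4I$.

Divide each sample into three parts of comparable size. Apply the affine map that gives the first part of the $g$-sample mean zero and covariance $I$. Reject unless the first part of the $f$-sample then has its mean in the unit ball and its covariance between $I/2$ and $2I$.

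Standardized log-concave laws have uniformly bounded fourth moments. Hence, outside an event of probability $o(1)$, this rule does not reject under the null, and both transformed laws are normalized whenever it does not reject. On the same event the inverse map is $2$-Lipschitz. It therefore suffices to treat normalized $f$ and $g$.

For normalized $f$ and $0<\lambda\le1$, the density $p=f*\gamma_{\lambda^2}$ is log-concave. By the standard envelopes [2, 3], it is at least $c$ within distance $c$ of its mean. It also satisfies

$$p(x)\le C_0e^{-c|x|},\qquad 0\preceq-D^2\log p\preceq\lambda^{-2}I,\qquad |\nabla\log p|^2\le2\lambda^{-2}\log(C_0/p). \tag{1}$$

The first bound is again from [2, 3]. The upper Hessian bound holds for every Gaussian convolution. The last bound follows from the first two by evaluating $\log p$ at $x+\lambda^2\nabla\log p(x)$.

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

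**Lemma 3.1.** *Let $f,g$ be normalized. If $H^2(f*\gamma_{\lambda^2},g*\gamma_{\lambda^2})\lesssim\rho/\lambda^2$ for every dyadic $\lambda\in[\rho^{1/3},1]$, then $W_2^2(f,g)\lesssim\rho$.*

*Proof.* Put $f_t=f*\gamma_t$, $g_t=g*\gamma_t$ and $H_t=H(f_t,g_t)$.

*Time one.* The density $f_1$ has Poincaré constant at most $C$ [4]. Peyre's inequality $W_2(\nu,f_1)\le2\|\nu-f_1\|_{\dot H^{-1}(f_1)}$ [5] then gives $W_2^2(\nu,f_1)\le C\chi^2(\nu\,\|\,f_1)$, and likewise for $g_1$. Take $\nu=\sqrt{f_1g_1}/Z$. Here $Z=1-H_1^2/2\ge c$, since both densities are bounded below on the unit ball. Both divergences equal $Z^{-2}-1$, so $W_2(f_1,g_1)\le CH_1$.

*Intermediate times.* Couple $X_1\sim f_1$ and $Y_1\sim g_1$ optimally. Solve backwards the equations $\dot X_t=-\frac12\nabla\log f_t(X_t)$ and $\dot Y_t=-\frac12\nabla\log g_t(Y_t)$. The fields are Lipschitz by (1), and $X_t\sim f_t$, $Y_t\sim g_t$. Concavity of $\log g_t$ gives the first entry of the minimum in

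$$-\frac{d}{dt}|X_t-Y_t|\le v_t:=\min\Big\{\big|\nabla\log(f_t/g_t)(X_t)\big|,\ |\nabla\log f_t(X_t)|+|\nabla\log g_t(Y_t)|\Big\}.$$

Use that entry when $f_t(X_t)\le4g_t(X_t)$. The opposite event has probability at most $4H_t^2$, and there we use the second entry. By (1), $t$ times its square has a uniformly bounded exponential moment. Hence

$$\mathbb Ev_t^2\le2\int\sqrt{f_tg_t}\,|\nabla\log(f_t/g_t)|^2+CLt^{-1}(H_t^2+n^{-1}).$$

By the heat equation and integration by parts, the integral equals $-4\frac{d}{dt}H_t^2$. In particular $H_t$ is nonincreasing. Cauchy–Schwarz gives

$$\int_{\lambda^2}^{4\lambda^2}(\mathbb Ev_t^2)^{1/2}\,dt\le C\sqrt L\,\lambda\,(H_{\lambda^2}+n^{-1/2})\lesssim\sqrt\rho .$$

Summing over $\lambda$ yields $W_2(f_t,g_t)\lesssim\sqrt\rho$ for some $t\le4\rho^{2/3}$.

*Small times.* The set $\{f_t>u\}$ is convex and lies in a ball of radius $C\log(C_0/u)$. By (1) and the coarea formula,

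$$\int f_t|\nabla\log f_t|^2\le\sqrt{2/t}\int_0^{C_0}\operatorname{Per}\{f_t>u\}\sqrt{\log(C_0/u)}\,du\le Ct^{-1/2}.$$

Integrating the speed of the flow gives $W_2(f,f_t)\le Ct^{3/4}\le C\sqrt\rho$. The same holds for $g$. ∎

## 4 Boxes adapted to a convex function

A *box* is a nondegenerate parallelepiped. Write $tQ$ for the dilate of $Q$ about its centre $x_Q$, and put $Q^*=40d\,Q$. The *neighbours* of $Q$ are the $5^d$ translates of $Q$ that tile $5Q$, including $Q$ itself. Let $e_Q(U)$ be the uniform distance on $5Q$ from a function $U$ to the affine functions.

For a finite convex function $U$ that tends to infinity at infinity, define the symmetric convex body

$$M(x)=\{y:U(x+y)+U(x-y)-2U(x)\le1\}.$$

After subtracting a tangent plane at $x$, we have $0\le U\le1$ on $x+M(x)$.

**Lemma 4.1.**

*(i) If $x'\in x+\frac18M(x)$, then $\frac14M(x)\subset M(x')\subset4M(x)$.*

*(ii) Every bounded set is covered by finitely many boxes $Q$ centred in it, such that $Q^*\subset x_Q+\frac18M(x_Q)$, $|Q|\asymp|M(x_Q)|$, and the boxes $Q^*$ have bounded overlap.*

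*(iii) Let $\Lambda\ge1$. A subfamily of these boxes for which $U\le U(x_Q)+\Lambda$ on $B(x_Q,\delta)$ has at most $C(\Lambda/\delta)^{d/2}\big(\sum|Q|\big)^{1/2}$ members.*

*Proof.* (i) For $x'\in x+\frac12M(x)$ and $y\in\frac12M(x)$, the second difference at $x'$ with step $y$ is at most $2$. By convexity in $y$, it is at most $1$ with step $y/2$. Thus $\frac14M(x)\subset M(x')$. If $x'\in x+\frac18M(x)$, then $x\in x'+\frac12M(x')$, and the roles can be exchanged.

(ii) For a small constant $a$, choose a maximal family of centres $x_i$ for which the sets $x_i+aM(x_i)$ are disjoint. It is finite, since the bodies contain a common ball. By (i), if $x+\frac18M(x)$ meets $x'+\frac18M(x')$, then $M(x)\subset16M(x')$. So the sets $x_i+17aM(x_i)$ cover, and a volume comparison bounds the overlap of the sets $x_i+\frac18M(x_i)$. John's theorem gives a centred box between $17aM(x_i)$ and $17adM(x_i)$. Take $a$ small enough for the inclusion of $Q^*$.

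(iii) Consider the convex set

$$G_Q=\{\xi:U(x)\ge U(x_Q)+\xi\cdot(x-x_Q)-1\text{ for all }x\}\subset B(0,2\Lambda/\delta).$$

Let $y\notin M(x_Q)$. Subtract a tangent plane at $x_Q$ and, if necessary, change the sign of $y$, so that $U\ge0=U(x_Q)$ and $U(x_Q+y)>1/2$. Then $U(x_Q+ty)\ge t/2-1$ for all real $t$. By Hahn–Banach this affine minorant extends to $\mathbb R^d$. Hence $G_Q$ has two points whose inner products with $y$ differ by $1/2$. In particular it has nonempty interior.

Choose a centred ellipsoid $E_Q$ with $\xi_Q+E_Q\subset G_Q\subset\xi_Q+dE_Q$, and let $\|\cdot\|_Q$ be its support function. We have shown that $\|y\|_Q<1/(4d)$ implies $y\in M(x_Q)$. Therefore $|E_Q|\ge c/|Q|$.

The ellipsoids $\xi_Q+\frac12E_Q$ have bounded overlap. To see this, fix $\xi$ in one of them, and let $\tilde U$ be $U(x)-\xi\cdot x$ minus its infimum. For each $Q$ whose ellipsoid contains $\xi$, we have $\tilde U(x_Q)\le1$ and $\tilde U(x)\ge\frac12\|x-x_Q\|_Q-1$. Thus

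$$x_Q+M(x_Q)\subset\{\tilde U\le3\}\subset x_Q+33d\,M(x_Q).$$

Each of the disjoint sets $x_Q+aM(x_Q)$ therefore fills a fixed fraction of $\{\tilde U\le3\}$, which bounds their number.

It follows that $\sum|Q|^{-1}\le C(\Lambda/\delta)^d$. Apply Cauchy–Schwarz. ∎

For $w>0$ put $\Psi(z,w)=\min\{|z|,z^2/w\}$. We will use

$$|z|\le w+\Psi(z,w),\qquad \Psi(z,\theta w)\le\Psi(z,w)/\theta\quad(0<\theta\le1). \tag{2}$$

For densities $p,q$ and a set $T$, write $p(T)=\int_Tp$, $z_T=p(T)-q(T)$ and $H^2(T)=\int_T(\sqrt p-\sqrt q)^2$.

**Lemma 4.2.** *Let $p,q$ be positive and continuous, with $p$ log-concave. Put $e=e_Q(\log q)$, and let $\nu$ be the maximum of $|\log(p(T)/q(T))|$ over the neighbours $T$ of $Q$. Then $|\log(p/q)|\le3\nu+4e$ on $Q$. If the oscillation of $\log q$ on $5Q$ is bounded by a constant, then also*

$$H^2(Q)\le C\Big(e^2q(Q)+\sum_T\Psi(z_T,q(T))\Big). \tag{3}$$

*Proof.* Let $F$ be the best affine approximation of $\log q$ minus $\log p$. This function is convex. Each neighbour contains a point $x_T$ at which $p/q=p(T)/q(T)$, and there $|F|\le\nu+e$.

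The points in the $2^d$ corner neighbours have a convex hull containing $3Q$. So $F\le\nu+e$ on $3Q$. Let $x_0$ be the point chosen in $Q$. For $x\in Q$ we have $2x_0-x\in3Q$, and hence

$$F(x)\ge2F(x_0)-F(2x_0-x)\ge-3(\nu+e).$$

This proves the first claim.

Under the oscillation bound, all $q(T)$ are comparable and $e\le C$. The sum in (3) is then at least $c\min(\nu^2,1)\,q(Q)$. If $\nu\le1$, use the first claim. If $\nu>1$, use $H^2(Q)\le p(Q)+q(Q)\le3q(Q)+\Psi(z_Q,q(Q))$. ∎

**Lemma 4.3.** *In affine coordinates in which $Q$ is a unit cube, let $U$ be convex and, after subtracting an affine function, $\Lambda$-Lipschitz on $7d\,Q$. Divide $Q$ into $k^d$ equal boxes $B$. Then*

$$k^{-d}\sum_Be_B(U)^2\le C\Lambda^2k^{-3}.$$

*Proof.* Put $t=3d/k$, and let $u_1,\dots,u_d$ be the coordinate vectors. The box $5B$ lies in the convex hull of the points $x_B\pm tu_i$. Comparison with a tangent plane at $x_B$ gives

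$$e_B(U)\le\sum_i\big[U(x_B+tu_i)+U(x_B-tu_i)-2U(x_B)\big]\le C\Lambda/k .$$

Along a line of centres in direction $u_i$, the $i$th bracket telescopes to at most $6d$ differences of size at most $\Lambda t$. Thus $\sum_Be_B(U)\le C\Lambda k^{d-2}$. Multiply the two bounds. ∎

## 5 A held-out quadratic test

Fix a dyadic $\lambda\in[\rho^{1/3},1]$, and put

$$p=f*\gamma_{\lambda^2},\qquad q=g*\gamma_{\lambda^2},\qquad \beta=\rho/\lambda^2 .$$

For a set $T$ let $\varphi_T=1_T*\gamma_{\lambda^2}$ and $\kappa_T=\sup\varphi_T$. Then $\int\varphi_Tf=p(T)$. If $T$ lies in a slab of width $w$, then

$$\kappa_T\le\min\{1,\ w/\lambda,\ |T|/\lambda^d\}. \tag{6a}$$

**Lemma 5.1.** *Take a finite family of sets $T$ of positive volume, repetitions allowed, with overlap at most $CL$ almost everywhere. Let $w_T\ge q(T)$ be given weights, and put*

$$N=\sum_T\kappa_T,\qquad \Delta=\sum_T\Psi(z_T,w_T).$$

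*There is a test, based on the third parts of the samples and on $\lambda$, the sets and the weights, with the following errors. It rejects with probability $O(L^{-5})$ if $f=g$, and with probability $1-O(L^{-1/2})$ if $\Delta\ge6L^3\sqrt N/n$.*

*Proof.* Put $v=\sqrt N/n$, $w_T'=w_T+v\kappa_T/N$ and $\mathcal D=\sum z_T^2/w_T'$. For each $T$, consider which summand of $w_T'$ is larger, and use (2). This gives $\Delta\le2\mathcal D+2v$.

Let $F=(\varphi_T/\sqrt{w_T'})_T$. From $n'\asymp n$ pairs of observations form $Z_i=F(X_i)-F(Y_i)$. Let $\widehat{\mathcal D}$ be the average of $\langle Z_i,Z_j\rangle$ over $i\ne j$. Its mean is $\mathcal D$. The covariance of $Z_i$ is dominated by $\mathsf M=\int FF^{\top}(f+g)$, so the Hoeffding decomposition gives

$$\operatorname{Var}\widehat{\mathcal D}\le C\big(\mathcal D\|\mathsf M\|_{\rm HS}/n+\|\mathsf M\|_{\rm HS}^2/n^2\big).$$

Put $G_{TT'}=\int\varphi_T\varphi_{T'}(f+g)$ and $\pi_T=p(T)+q(T)$. Then $G_{TT}\le\kappa_T\pi_T$ and $\sum_{T'}G_{TT'}\le CL\pi_T$. Also

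$$\frac{G_{TT'}}{w_T'w_{T'}'}\le\frac12\Big(\frac{G_{TT}}{w_T'^2}+\frac{G_{T'T'}}{w_{T'}'^2}\Big).$$

Since $\pi_T\le2w_T'+|z_T|$ and $\kappa_T/w_T'\le N/v$, we obtain

$$\|\mathsf M\|_{\rm HS}^2\le CL\sum_T\kappa_T(\pi_T/w_T')^2\le CLN(1+\mathcal D/v).$$

Hence $\operatorname{Var}\widehat{\mathcal D}\le CLv^{1/2}(v+\mathcal D)^{3/2}$. Reject when $\widehat{\mathcal D}>L^3v$. Under the null $\mathcal D=0$, and under the stated alternative $\mathcal D\ge2L^3v$. Chebyshev's inequality gives both errors. ∎

Say that a region $A$ is *controlled* by some weighted families if the bounds $\Delta\lesssim\sqrt N/n$ for those families imply $H^2(A)\lesssim\beta$.

A region with a known bound $q(A)\le w\lesssim\beta$ is controlled by the single set $A$. Indeed $H^2(A)\le3w+\Delta$ by (2), while $N\le1$ and $1/n\le\beta$. We call such a region *light*.

## 6 Estimating the boxes from a pilot sample

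We keep $\lambda$ fixed. The task is to cover $\mathbb R^d$ by $O(L)$ regions, each controlled by $O(L)$ families built from the second part of the $g$-sample.

### 6.1 The pilot density

With probability $1-O(1/n)$, we can construct a normalized $\bar g$ such that $\bar q=\bar g*\gamma_{\lambda^2}$ satisfies

$$\big(\sqrt{\bar q(T)}-\sqrt{q(T)}\big)^2\le CL\,(\kappa_T+m^{-1})/m\qquad\text{for all boxes }T\subset B(0,n). \tag{4}$$

To do so, round centres and edge vectors to a polynomially fine grid. This gives $n^{C}$ functions $\varphi_T$ that approximate all the others uniformly within $m^{-2}$. By Bernstein's inequality and a union bound, their empirical means satisfy (4) in place of $\bar q(T)$.

Fix a countable $L^1$-dense set of normalized densities. Let $\bar g$ be its first member that fits these empirical means in the same sense, with a larger constant. Such a member exists on the event just described, and the triangle inequality gives (4). The choice is measurable. We work on this event from now on, and all sets and weights below depend only on $\bar q$.

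Put $V=\log(eC_0/\bar q)\ge1$, and define

$$\mu(x)=\int\min\{\bar q(x+y),\bar q(x-y)\}\,dy,\qquad K=\{\mu\ge\tau\},\qquad \tau=L^{A_1}/m .$$

The constant $A_1$ is chosen in Section 6.3. By Prékopa's theorem $\mu$ is log-concave, so $K$ is convex. It contains a ball of fixed radius about the mean of $\bar q$. The integrand is at most $\sqrt{\bar q(x)\bar q(x+y)}$, so $\mu\le C\sqrt{\bar q}$. Hence $V\le CL$ on $K$, and $K\subset B(0,CL)$.

### 6.2 Coarse and fine boxes in the core

Let $M(x)$ be the body associated with $V^2$. With $a_\pm=V(x\pm y)-V(x)$, the second difference of $V^2$ equals

$$2V(x)(a_++a_-)+a_+^2+a_-^2,$$

and $a_++a_-\ge0$. So wherever $V(x)\le CL$,

$$\max a_\pm\le c/L\ \Longrightarrow\ y\in M(x)\ \Longrightarrow\ |a_\pm|\le1 . \tag{5}$$

By (1) and (5), $M(x)$ contains $B(0,8\lambda')$ with $\lambda'=c\lambda L^{-3/2}$. Convexity and (5) also give $\max a_\pm\ge ct/L$ for $y\notin tM(x)$ and $t\ge1$. Integrating, we get $\mu(x)\le CL^d\,\bar q(x)|M(x)|$.

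Apply Lemma 4.1 to the *core* $K+B(0,\lambda')$, and call the resulting boxes *coarse*. On each $Q^*$ the oscillation of $V$ is at most $2$. By Lemma 4.1(i),

$$\bar q(Q)\ge c\tau L^{-d}. \tag{6}$$

The inradius of $M(x_Q)$ lies between $c\lambda'$ and $CL$. Round it to the nearest dyadic $\delta\in[\lambda,1]$, and let $\mathcal Q_\delta$ be the corresponding class of boxes. Each $Q^*$ in this class lies in a slab of width $\lesssim\delta$. Moreover

$$\sum_{Q\in\mathcal Q_\delta}|Q|\lesssim\delta,\qquad \#\mathcal Q_\delta\lesssim\delta^{-(d-1)/2}. \tag{7}$$

Indeed, for $x\in Q$ there is $y\notin M(x)$ with $|y|\lesssim\delta$. By (5), $x$ is then within distance $\lesssim\delta$ of a level surface of $V$ whose level is a multiple of $c/L$ and at most $CL$. There are $O(L^2)$ such convex surfaces, all inside $B(0,CL)$. This proves the volume bound. The count follows from Lemma 4.1(iii) with $\Lambda=CL$.

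Now fix $Q\in\mathcal Q_\delta$, and use affine coordinates in which it is the centred unit cube. For dyadic $j\in[1/n,1]$, apply Lemma 4.1 to the function $(V+|x|^2)/j^2$ and the set $Q$. Its bodies satisfy

$$M_j(x)\subset B(0,j),\qquad M_j(x)\subset M_{2j}(x)\subset4M_j(x),\qquad M_1(x)\supset B(0,c).$$

Part (iii), with unit radius and $\Lambda=C/j^2$, shows that there are at most $Cj^{-d}$ boxes $S$. Each has $S^*\subset2Q$.

Let $\mathcal S_j$ collect these *fine* boxes over all $Q\in\mathcal Q_\delta$. In the original coordinates,

$$\#\mathcal S_j\lesssim\delta^{-(d-1)/2}j^{-d},\qquad \sum_{S\in\mathcal S_j}|S|\lesssim\delta . \tag{8}$$

The boxes $S^*$ have bounded overlap and lie in slabs of width $\lesssim j\delta$. On each of them $V$ is within $j^2$ of an affine function.

### 6.3 The test in the core

Put $\kappa(j)=\min(1,j\delta/\lambda)$. Give $S\in\mathcal S_j$ the score

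$$R(S)=mj^4\,\bar q(S)/\kappa(j).$$

The neighbours $T$ of $8d\,S$ tile $S^*$. They have $\kappa_T\lesssim\kappa(j)$ by (6a), and $\bar q(T)\ge c\bar q(S)$. So (4) gives

$$\big(\sqrt{q(T)/\bar q(T)}-1\big)^2\lesssim j^4/R(S).$$

Choose a power $R_0$ of $L$ such that this is at most $j^4/4$ when $R(S)\ge R_0$. Apply Lemma 4.2 with $(q,\bar q)$ in place of $(p,q)$. It gives

$$|\log(q/\bar q)|\le Cj^2\quad\text{on }8d\,S,\qquad\text{if }R(S)\ge R_0 . \tag{9}$$

For such $S$, the convex function $-\log q$ is within $Cj^2$ of an affine function on $8d\,S$. Thus Lemma 4.3 applies to it on $S$ with $\Lambda=Cj^2$.

The constant $R_0$ does not depend on $A_1$. By (6), we can choose $A_1$ so that every box in $\mathcal S_1$ has score at least $R_0$. In particular (9) gives

$$q\ge n^{-C}\quad\text{on }K. \tag{10}$$

If $\delta\le\beta$, the union of $\mathcal Q_\delta$ is light by (7). Otherwise set

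$$h_1=(\delta\beta)^{1/4},\qquad J_*=\min\Big\{m^{-1/(d+4)},\ \Big(\frac{\delta^2}{\lambda m}\Big)^{1/(d+3)}\Big\},$$

$$J=\min\{\sqrt\delta,\ \max(h_1,J_*)\},\qquad h=(\delta\beta/J)^{1/3}.$$

Then $h\le h_1\le J\le\sqrt\delta$. Let $j_0$ be the least dyadic number that is at least $J/\sqrt\delta$. Keep two kinds of fine boxes:

- those in $\mathcal S_{j_0}$ with score at least $R_0$;
- those in $\mathcal S_j$, for $j_0<j\le1$, with score between $R_0$ and $C_1R_0$.

For a large constant $C_1$, the kept boxes cover every $Q\in\mathcal Q_\delta$. To check this, fix $x\in Q$, and choose for each $j$ a fine box of $Q$ containing $x$. Its volume is comparable to $|M_j(x)|$, so consecutive scores differ by a bounded factor. The score at $j=1$ is at least $R_0$. The first of these boxes with $j\ge j_0$ and score at least $R_0$ is therefore kept.

By (8), (9) and the upper bound on the scores,

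$$\sum_{\text{kept}}j^4q(S)\lesssim\frac{J^4}{\delta}+1_{\{j_0<1\}}\,\frac1m\min\big\{\delta^{1/2}J^{-d},\ \delta\lambda^{-1}J^{1-d}\big\}\lesssim\frac{J^4}{\delta}. \tag{11}$$

The last step uses $J\ge J_*$, which holds when $j_0<1$.

Divide each kept box into $k^d$ equal boxes $B$, where $k=\lceil J/h\rceil$. Take the family of all their neighbours $T$, with weights $w_T=C\bar q(T)$. By (9), $q(T)\le w_T\le C'q(T)$. The overlap is $O(L)$. By (3), Lemma 4.3 and (11),

$$H^2\Big(\bigcup\mathcal Q_\delta\Big)\lesssim\Delta+k^{-3}J^4/\delta\le\Delta+\beta .$$

The neighbours arising from $\mathcal S_j$ have width $\lesssim j\delta/k$. Thus (6a) and (8) give

$$N\lesssim\min\{\delta\lambda^{-d},\ \delta\lambda^{-1}h^{1-d}\}=\delta\lambda^{-1}\ell^{1-d},\qquad \ell=\max(\lambda,h).$$

The region is controlled once $\sqrt N/n\lesssim\beta$. It therefore remains to prove

$$X:=\delta\lambda^3\ell^{1-d}\le n^2\rho^2 . \tag{12}$$

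Always $X\le\delta\ell^{4-d}$, which proves (12) for $d\le4$. Let $d\ge5$.

*Case $J_*\le h_1$.* Here $h=h_1$, so $\delta\rho=h^4\lambda^2\le\ell^6$. Hence

$$X\le\min\{\ell^{4-d},\ \ell^{10-d}/\rho\}.$$

For $d\le9$ the minimum is at most $\rho^{(4-d)/6}$. For $d\ge10$, the inequality $\delta\ge\lambda$ gives $\ell^5\ge\rho$, and so $X\le\rho^{(5-d)/5}$. In both ranges, (12) follows from $\rho\ge a_n^2$.

*Case $J_*>h_1$.* Here $\delta\rho\le J_*\ell^3\lambda^2$. For $d\le9$, the first entry of $J_*$ gives $\ell^5\ge\delta\rho\,m^{1/(d+4)}$. Since $(d-4)/5\le1$,

$$X\le\big(\rho\,m^{1/(d+4)}\big)^{-(d-4)/5}.$$

For $d\ge10$, the second entry of $J_*$ and $\lambda\le\ell$ give

$$m\rho^{d+3}\le\ell^{4d+13}(\lambda/\delta)^{d+1}.$$

Put $\vartheta=(d-5)/(4d+13)$, and note that $\vartheta(d+1)\ge1$ for $d\ge10$. Then

$$X\le(\delta/\lambda)\,\ell^{5-d}\le\big(m\rho^{d+3}\big)^{-\vartheta}.$$

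In both ranges, the bound on $X$ is at most $n^2\rho^2$ exactly when $\rho\ge b_{n,m}^2$. This proves (12).

### 6.4 The test in the exterior

The complement of $B(0,CL)$ is light for large $C$. The remaining points outside the core lie in the shells

$$\{x:\eta\le\operatorname{dist}(x,K)\le2\eta\},\qquad \eta\text{ dyadic},\quad \lambda'/2\le\eta\le CL .$$

The pilot need not approximate $q$ on these shells. Convexity nevertheless bounds the size of $q$ and the direction of its gradient.

Apply Lemma 4.1 to a shell and the function $(4\operatorname{dist}(\cdot,K)/\eta)^2$. As in (5), the distance to $K$ differs from its value at $x_Q$ by at most $\eta/4$ on $x_Q+M(x_Q)$. So the boxes have total volume $\lesssim\eta$. Comparison with the tangent plane of the distance function shows that each lies in a slab of width $\eta$. By Lemma 4.1(iii), their number is $\lesssim\eta^{-(d-1)/2}$.

We claim that, for $x\in Q^*$ and $y\in Q-x_Q$,

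$$q(x)\lesssim\min\{1,\ (m|Q|)^{-1}\}, \tag{13}$$

$$|y\cdot\nabla\log q(x)|\lesssim\eta/\lambda\qquad\text{if }q(x)\ge n^{-5}. \tag{14}$$

Both proofs use $x\pm y\in K+B(0,3\eta)$.

For (14), put $\xi=-\nabla\log q(x)$. By convexity and (10), $\xi\cdot(x'-x)\le CL$ for $x'\in K$. By (1), $|\xi|\lesssim1/\lambda$. Hence $\pm\xi\cdot y\le CL+3\eta|\xi|\lesssim\eta/\lambda$.

For (13), recall that $K$ contains a ball $B(z,c)$. The homothety $\Theta$ with centre $z$ and ratio $c/(c+3\eta)$ maps $K+B(0,3\eta)$ into $K$. It moves $x$ by at most $CL\eta$. For $t=c'/L$ with $c'$ small, consider the box

$$T=(1-t)x+t\,\Theta(x+Q-x_Q).$$

Its centre lies outside $K$, and $|T|\gtrsim|Q|$. By log-concavity and (10), $q\ge cq(x)$ on $T$.

Suppose that $q(x)|T|\ge C'\tau$ with $C'$ large. By (4), each neighbour of $T/5$ then contains a point where $\bar q\ge cq(x)$. By log-concavity, $\bar q\ge cq(x)$ throughout $T/5$. This gives $\mu(x_T)\ge\tau$, although $x_T\notin K$. So $q(x)|T|\le C'\tau$, which together with (1) proves (13).

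Let $u_Q$ be the right side of (13), multiplied by a power of $L$ large enough that $q\le u_Q$ on $Q^*$. Then $u_Q\ge n^{-3}$, and

$$\sum_Qu_Q|Q|\lesssim\mathcal M:=\min\{\eta,\ \eta^{-(d-1)/2}/m\}.$$

The two entries agree at $\eta_0=m^{-2/(d+1)}$.

For $d\le5$ we have $\lambda^2\mathcal M\lesssim\eta^2\mathcal M\lesssim1/m\le\rho$. For $d=6$ we have $\eta^2\mathcal M\le\eta_0^3=m^{-6/7}\le m^{-17/20}\le b_{n,m}^2$. So every shell is light when $d\le6$. A shell is also light if $\mathcal M\le\beta$. We may therefore assume $d\ge7$ and $\mathcal M>\beta$.

For each dyadic $\theta\in[\beta/\mathcal M,1]$, divide every $Q$ into $k^d$ equal boxes $B$, where

$$k=\big\lceil L^{A_2}\eta/\lambda+(\theta\mathcal M\eta^2/\rho)^{1/3}\big\rceil$$

and $A_2$ is large. Take the family of their neighbours $T$, with weights $w_T=u_Q|T|$. Write $\Delta_\theta$ and $N_\theta$ for its two sums.

Call $B$ *active* if it contains a point where $\theta u_Q/2\le q\le\theta u_Q$. At that point $q\ge n^{-4}/2$. Following segments from it and using (14), we see that $\log q$ stays within $1$ of its value there throughout $5B$. Thus $q(T)\asymp\theta w_T$ for the neighbours of an active box.

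Let $\tilde V$ be the supremum of the tangent planes of $-\log q$ at those points of $Q^*$ where $q\ge n^{-5}$. It is convex and equals $-\log q$ on $5B$ for every active $B$. By (14), its Lipschitz constant in the coordinates of $Q$ is $\lesssim\eta/\lambda$. Now (2), (3) and Lemma 4.3 give

$$\sum_{B\text{ active}}H^2(B)\lesssim\Delta_\theta/\theta+\theta\mathcal M(\eta/\lambda)^2k^{-3}\le\Delta_\theta/\theta+\beta .$$

Let $\theta_0$ be the smallest level. A point of $Q$ that is in no active box at any level lies in a box $B$ of level $\theta_0$ on which $q\le\theta_0u_Q$. By (2), such a box satisfies

$$H^2(B)\le3\theta_0w_B+\Psi(z_B,w_B)/\theta_0 .$$

These terms add up to $\lesssim\beta+\Delta_{\theta_0}/\theta_0$.

The shell is therefore controlled if $\sqrt{N_\theta}/n\lesssim\theta\beta$ at every level. By (6a), $N_\theta\lesssim\eta^{-(d-1)/2}k^{d-1}\eta/\lambda$. So it suffices to prove

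$$Y:=\lambda^3\eta^{(3-d)/2}k^{d-1}\theta^{-2}\lesssim n^2\rho^2 . \tag{15}$$

Suppose that the second term in $k$ is the larger. Since $d\ge7$, the resulting power of $\theta$ in $Y$ is nonnegative. Using $\lambda\lesssim\eta$, we get

$$Y\lesssim\eta^{(9-d)/2}\big(\mathcal M\eta^2/\rho\big)^{(d-1)/3}\le\eta_0^{(d+7)/2}\rho^{-(d-1)/3}.$$

Suppose instead that the first term is the larger. Using $\theta\ge\beta/\mathcal M$, we get

$$Y\lesssim\lambda^{8-d}\eta^{(d+1)/2}\mathcal M^2\rho^{-2}\le\lambda^{8-d}m^{-1}\eta_0^2\,\rho^{-2}.$$

In each display, the middle expression increases in $\eta$ up to $\eta_0$ and then decreases. Since $\rho^{1/3}\le\lambda\le1$, (15) follows from

$$\eta_0^{(d+7)/2}\le n^2\rho^{(d+5)/3},\qquad m^{-1}\eta_0^2\le n^2\rho^{\max\{4,\,(d+4)/3\}}. \tag{16}$$

We check these with $b_{n,m}^2$ in place of $\rho$. As $m$ grows, the left sides decrease at least as fast as $1/m$, while $b_{n,m}^2$ decreases more slowly than $m^{-1/(d+5)}$. So it is enough to take $m=n$. Write $b_{n,n}^2=n^{-\omega}$. Then (16) asks for

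$$\omega\le\frac{9d+27}{d^2+6d+5},\qquad \omega\le\frac{9d+21}{d^2+5d+4}\ \ (d\ge8),\qquad \omega\le\frac78\ \ (d=7).$$

For $d=7,8,9$ the values of $\omega$ are $113/143$, $124/168$ and $135/195$. Hence $\omega\le(9d+21)/(d^2+6d+11)$ for every $d\ge7$, and all three requirements hold.

### 6.5 Rejection rule

Run the test of Lemma 5.1 for every family constructed above, at every dyadic $\lambda\in[\rho^{1/3},1]$. Reject if any of these tests rejects. There are $O(L^3)$ tests, and the normalization and pilots fail with total probability $o(1)$. So the type-I error is $o(1)$.

Suppose that all the families satisfy $\Delta<6L^3\sqrt N/n$. The regions are controlled, so $H^2(p,q)\lesssim\rho/\lambda^2$ at every $\lambda$. Lemma 3.1 then gives $W_2^2(f,g)\lesssim\rho$.

Consequently, if $W_2(f,g)\ge L^{C_d}r_{n,m}$ with $C_d$ large, some family violates its bound. The test for that family rejects with probability $1-o(1)$. This proves the upper bound in Theorem 2.1.

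## 7 Lower bounds from mixtures

A shift of $N(0,I)$ by $c/\sqrt n$ gives the lower bound for $d\le4$. Assume $d\ge5$. The laws below are supported in a fixed box, so one fixed dilation places them in $\mathcal L_d$.

We use Poisson sample sizes with means $2n$ and $2m$. These exceed $n$ and $m$ with probability $1-o(1)$, so a lower bound transfers to fixed sizes.

### 7.1 Two reference densities

Each reference $g_0$ comes with a dimension $D$ and a width $\delta$. Call a function $u\in C_c^\infty((0,1)^D)$ *admissible* if, for a small constant $c_0$,

$$\int u=0,\qquad |u|\le c_0,\qquad |\nabla u|\le c_0/\sqrt\delta,\qquad D^2u\preceq(c_0/\delta)I .$$

The Hessian is bounded on one side only.

*The interior reference, for $d\le9$.* Put $D=d$ and $\delta=1$. Let $g_0$ be proportional to $2d-|x|^2$ on $[0,1]^d$. For admissible $u$, the density $g[u]=g_0+u$ is positive and concave on the cube.

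*The boundary reference, for $d\ge10$.* Put $D=d-1$, and let $\delta\le1$. On $[0,1]^D\times[0,d+2]$ define

$$z=(y-|x|^2)/\delta,\qquad g_0(x,y)\propto\exp\big(-(2-z)_+^2\big).$$

This density is log-concave, and its normalizing constant is of order one. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and put $g[u]=g_0\,(1+u(x)\chi(z))$. This has mass one.

Along a line whose direction has $x$-component $v$, we have $\ddot z=-2|v|^2/\delta$. On $0\le z\le1$, the second derivative of $-\log g_0$ along the line is therefore at least $2\dot z^2+4|v|^2/\delta$. That of $u\chi$ is at most $Cc_0(\dot z^2+|v|^2/\delta)$. Hence $g[u]$ is log-concave when $c_0$ is small.

For both references,

$$\int\frac{(g[u]-g_0)(g[u']-g_0)}{g_0}=\delta\int uu'\varpi\,dx,\qquad \varpi\asymp1 . \tag{17}$$

For separation we use Loeper's inequality [6]. If $f,g\le C$, then $\int\varphi(f-g)\le\sqrt C\,\|\nabla\varphi\|_{L^2(dx)}W_2(f,g)$. Put $v=u-u'$, and take $\varphi=v$ for the interior reference and $\varphi=v\chi(z)$ for the boundary reference. This gives

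$$W_2^2(g[u],g[u'])\ge\frac{c\,\delta\|v\|_2^4}{\|\nabla v\|_2^2+\delta^{-2}\|v\|_2^2}. \tag{18}$$

Pack order $J^{-D}$ disjoint cubes of side $J\le\sqrt\delta$ into $(0,1)^D$. Each perturbation below is a sum of independent pieces on these cubes. A piece is a rescaled profile on the unit cube, multiplied by $\alpha=c_1J^2/\delta$.

Suppose that the profiles have compact support, mean zero, bounded values and gradients, and Hessians bounded above. Then the sum is admissible for small $c_1$. The Poisson data over different cubes are independent.

### 7.2 The mixture at a known reference

Take a fixed nonzero mean-zero bump as the profile, with an independent sign on each cube. Put

$$I=n\alpha^2\delta J^D=c_1^2\,nJ^{D+4}/\delta .$$

By (17), the chi-square divergence on one cube is at most $\cosh(CI)-1$. Choose $J$ by $n^2J^{D+8}=\delta^2$, with $\delta=J$ for the boundary reference. Then $J^{-D}I^2=c_1^4$. The total divergence is at most $e^{Cc_1^4}-1$, which can be made arbitrarily small.

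By (18), every member of the mixture has squared distance at least $cc_1^2J^6/\delta$ from $g_0$. This is of order $n^{-12/(d+8)}$ for the interior reference and $n^{-10/(d+5)}$ for the boundary reference. So $a_n$ is a lower bound for every $m\le\infty$.

### 7.3 The mixture with hidden creases

We now place a randomly positioned crease in each cube, common to both densities. Its curvature leaves room for a short ripple on which the two densities differ.

Let $\sigma>0$ be small and put $\lambda=J\sigma$. For the boundary reference take $\delta=\lambda$. Fix a nonnegative $\zeta\in C_c^\infty((0,1)^D)$ of integral one, and put $Pv=v-\zeta\int v$.

Let $\Theta\ne0$ be the $D$th derivative of a smooth function supported in $[-1,1]$. Scale it so that both functions $\sqrt{1+t^2}\pm\Theta(t)$ are convex.

Choose $\omega$ uniformly on the unit sphere and $t_0$ uniformly in $[-2D,2D]$. With $t(x)=(\omega\cdot x-t_0)/\sigma$, define the crease and the ripple by

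$$\Phi=-P\big(\zeta\,\sigma\sqrt{1+t^2}\big),\qquad \psi=P\big(\zeta\,\sigma\,\Theta(t)\big).$$

For $|a|\le1$, the function $\sigma(\sqrt{1+t^2}-a\Theta(t))$ is convex, with bounded values and gradient on the cube. So $\Phi+a\psi$ meets the conditions on profiles, uniformly in $\sigma$.

On each cube draw $\omega,t_0$, a fair bit $\iota\in\{0,1\}$, and a fair sign $\xi$, all independently. Under the null, both densities use the profile $\iota\Phi$. Under the alternative, $f$ uses $\iota(\Phi+\xi\psi)$ and $g$ uses $\iota(\Phi-\frac nm\xi\psi)$. Impose

$$mJ^{D+4}=\delta,\qquad n^2J^2\lambda^{D+6}=\delta^2 . \tag{19}$$

**Indistinguishability.** For one cube, let $P_0$ and $P_1$ be the two mixture laws of the data. Let $P_*$ be the law when both densities equal $g_0$. The event $\iota=0$ gives $P_0\ge P_*/2$.

Consider two independent draws of the parameters, the second marked by primes. The $P_*$-expectation of the product of their Poisson likelihood ratios is the exponential of the inner products (17), weighted by $2n$ and $2m$. The factor $n/m$ makes the terms pairing a crease with a ripple cancel. The exponent is therefore $\mathsf a+\xi\xi'\mathsf b$ when both draws are alternatives, and $\mathsf a$ otherwise, where

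$$\mathsf a=2(n+m)\alpha^2\delta J^D\iota\iota'\langle\Phi,\Phi'\rangle_\varpi,\qquad \mathsf b=2(1+n/m)\,I\,\iota\iota'\langle\psi,\psi'\rangle_\varpi .$$

Both are bounded, by the first equation in (19). Hence

$$\chi^2(P_1\|P_0)\le2\int\frac{(dP_1-dP_0)^2}{dP_*}=2\,\mathbb E\big[e^{\mathsf a}(\cosh\mathsf b-1)\big]\le CI^2\,\mathbb E\langle\psi,\psi'\rangle_\varpi^2 . \tag{20}$$

The last expectation is comparable to the squared $L^2$ norm of the kernel $\mathbb E\,\psi(x)\psi(x')$. The operator $P$ is bounded on $L^2$ of the cube, so it can be omitted at the cost of a constant. Integrating over $t_0$ then gives the kernel

$$\frac{\sigma^3}{4D}\,\zeta(x)\zeta(x')\,k\Big(\frac{x-x'}{\sigma}\Big),\qquad k(y)=\mathbb E_\omega\int\Theta(t)\Theta(t+\omega\cdot y)\,dt .$$

In polar coordinates, the Fourier transform of $k$ is a constant times $|\widehat\Theta(|\xi|)|^2|\xi|^{1-D}$. This function decays rapidly, and it is bounded because $\widehat\Theta$ vanishes to order $D$ at zero. So $k\in L^2(\mathbb R^D)$, and

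$$\mathbb E\langle\psi,\psi'\rangle_\varpi^2\le C\sigma^{D+6}.$$

By the second equation in (19), $J^{-D}I^2\sigma^{D+6}=c_1^4$. Multiplying over the cubes in (20), we find that the total chi-square divergence is at most $e^{Cc_1^4}-1$.

**Separation.** Always $\|\psi\|_2^2\le C\sigma^3$ and $\|\nabla\psi\|_2^2\le C\sigma$. With probability at least $c$, we have $\iota=1$ and the hyperplane $t=0$ passes near a fixed point where $\zeta>0$. In that case $\|\psi\|_2^2\ge c\sigma^3$ for small $\sigma$, because the correction made by $P$ has norm $O(\sigma^2)$.

By the law of large numbers, with probability $1-o(1)$ the difference $v$ of the two perturbations satisfies

$$\|v\|_2^2\asymp\alpha^2\sigma^3,\qquad \|\nabla v\|_2^2\le C\alpha^2\sigma^3/\lambda^2 .$$

Since $\delta\ge\lambda$, (18) gives

$$W_2^2(f,g)\ge c\,\alpha^2\delta\sigma^3\lambda^2=c\,c_1^2\,J\lambda^5/\delta . \tag{21}$$

**The scales.** For the interior reference, the solution of (19) is

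$$J=m^{-1/(d+4)},\qquad \lambda=(nJ)^{-2/(d+6)}.$$

For the boundary reference it is

$$J^{\,d^2+6d+11}=n^{-2}m^{-(d+3)},\qquad \lambda^{\,d^2+6d+11}=n^{-2(d+3)}m^2 .$$

In the second case, $J^2\le\lambda=\delta$ because $m\ge n$. In both cases $J\lambda^5/\delta=b_{n,m}^2$, and $\sigma=\lambda/J$ is a positive power of $m/m_*$.

If $\sigma$ is below a small constant, (20) and (21) prove the lower bound $b_{n,m}$, on choosing $c_1$ small in terms of $\varepsilon$. Otherwise $b_{n,m}\le Ca_n$, and Section 7.2 applies. This completes the proof of Theorem 2.1. ∎

## 8 Shared Gaussian noise

*Proof of Corollary 2.2.* The observed laws are log-concave with covariance at most $2I$, and they coincide under the null. Their distance is at least $W_2(f,g)-2\sqrt{ds}$. Apply the test of Theorem 2.1 to the observations divided by $\sqrt2$. For finite $m$ this does not require $\Sigma$.

The lower bound $r_{n,m}$ persists because noise cannot increase total variation. For the other term, use [1, Theorem 2.1] in dimension one, with unit noise variance, reference $N(0,1/2)$, and potentials satisfying $1\le V''\le4$. That theorem shows that the testing risk is at least $1-\varepsilon$ at separation $c_\varepsilon(\log n)^{-3/2}$.

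Scale those latent laws by $\sqrt s$ along a top eigenvector of $\Sigma$, and add independent standard Gaussian coordinates in the other eigendirections. The resulting laws lie in $\mathcal L_d$. The extra coordinates carry no information, and distances are multiplied by $\sqrt s$. ∎

## 9 Relation to earlier testing results

The closest work is [1], whose rates are sharp up to constants in the two-sided curvature class. We take from it the plan of estimating weights on one part of the data and evaluating a quadratic statistic on another. Its cells are cubes fixed in advance, which bounded curvature permits. Here their shapes must be learned, and the limit on learning them produces the term $b_{n,m}$.

Lee, Kim and Park [7] study Wasserstein testing without shape constraints. For log-concave estimation in Hellinger distance, the role of the boundary was identified by Kim and Samworth [3], and Kur, Dagan and Rakhlin [8] proved matching upper bounds up to logarithms in high dimension. We know of no earlier determination of Wasserstein testing rates over the full log-concave class.

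For Hölder densities, one-sample and two-sample rates agree [9]. For discrete laws they differ, and the larger sample can help [10, 11]. The discrete lower bounds conceal small atoms among large ones. The concealed objects in Section 7.3 are instead the position and direction of a singularity of the potential.

Several tools adapt known ideas. The flow in Lemma 3.1 comes from Otto and Villani [12] and from Kim and Milman [13]. The bodies $M(x)$ are projections of Macbeath regions, and Lemma 4.1 is a functional form of economic cap covering [14], with a count by polar volumes in the spirit of [15]. The floor on the weights in Lemma 5.1 follows discrete Hellinger testing [16]. The sign mixture in Section 7.2 is Ingster's method [17].
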